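\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{mydef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lt}{\mathcal{L}}

\title{\textbf{On the Amount of Generalization Needed for\\ Transferability of Adversarial Examples}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Black-box adversarial attacks are usually designed on a substitute classifier, and experiments suggest that substitutes with smaller generalization gaps produce more transferable examples. The existing analysis of this effect is in terms of model capacity, and leaves open what the gap itself implies. In this paper, we answer this question for the max-min adversarial example game with no capacity assumption. Let $\gamma$ be the largest gap between the robust training and test losses of an ensemble from the target class. Let $\kappa$ be the Rademacher complexity of the perturbation set, which is $\mathcal{O}(\sqrt d)$ for Lipschitz losses in $d$ dimensions. We prove that white-box attacks on suitably randomized substitute ensembles come within $12(\kappa^2\gamma)^{1/3}$ of the best transferability achievable with full knowledge of the data distribution. We also prove that no attack algorithm can improve this bound by more than a logarithmic factor. Hence a gap of $o(1/d)$ guarantees near-optimal transferability, a gap of order $(\log d)/d$ does not, and at any constant gap the attacker may need exponentially many samples. For targets chosen independently of the attacker's data, the dimension disappears: the loss in transferability is at most the generalization gap of one optimally trained substitute ensemble. This last bound is tight even when the substitute overfits benignly.
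\end{abstract}

\section{Introduction}
Deep neural networks (DNNs) can be misled by small perturbations of their inputs, and a perturbation computed for one network often misleads other networks too \cite{szegedy,goodfellow}. This transferability lets an adversary attack a model that it has never seen. The adversary trains a substitute, or an ensemble of substitutes, on its own data and attacks that instead \cite{papernot,liu}.

Some substitutes serve this purpose much better than others. Wang and Farnia \cite{wang} proposed that the substitute's generalization is a deciding factor. In their experiments, spectral normalization and early stopping reduce the gap between training and test performance and also raise transfer rates. Other studies confirm the benefit of early stopping \cite{miller,gubri}. To explain the effect, \cite{wang} uses the adversarial example game \cite{bose}, which scores an attack by the loss it forces on the most resistant target. For norm-penalized attacks on smooth substitutes, it bounds the difference between an attack's training and test scores by the norm-based capacities of the substitute and of the target class.

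That theorem identifies a common cause: small capacity makes both the classifiers and the attacks generalize. It does not say whether generalization itself leads to transferability. The distinction matters for overparameterized models, where the gap can be small although capacity bounds are vacuous. Indeed, \cite{wang} names the overparameterized regime and the role of benign overfitting as an open direction.

In this work, we determine how much transferability follows from a given generalization gap. We allow a target class of arbitrary capacity, impose hard constraints on the perturbations, and require no differentiability. We compare the learned attack with the best of \emph{all} attack schemes, including those designed with knowledge of the data distribution. Our main contributions are as follows:
\begin{itemize}[leftmargin=7mm]
\item Proving that a uniform robust generalization gap $\gamma$ yields substitutes whose white-box attacks are within $12(\kappa^2\gamma)^{1/3}$ of optimal, where $\kappa$ measures the richness of a single perturbation set (Theorem~\ref{thm:upper}).
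\item Proving a matching lower bound, up to a logarithm, for all attack algorithms. It places the critical gap near $1/d$ and exponentially separates robust generalization from attack learning (Theorem~\ref{thm:lower}).
\item Showing that against independently chosen targets the gap of a single substitute ensemble suffices, and that optimal test performance under benign overfitting cannot replace a small gap (Theorem~\ref{thm:indep}).
\end{itemize}

\section{Related Work}
The adversarial example game was introduced in \cite{bose}, and its equilibria are studied in \cite{meunier,frank}. These works concern a known data distribution. The finite-sample analysis in \cite{pal} concerns the defender. The closest work to ours is \cite{wang}, which initiated the study of the attacker's generalization in this game. Other analyses relate transferability to gradient alignment and smoothness \cite{demontis,zhang}, to concentration of the data \cite{fawzi}, or to the discrepancy between models \cite{zhao}. Reference \cite{yao} studies generalization from a sample of substitute models to a distribution of models. Its ensemble Rademacher complexity is essentially our parameter $\kappa$, and is related to the dual VC dimension used in \cite{mhs}. However, to our knowledge no earlier work bounds the suboptimality of a learned attack by the generalization gap itself, or proves a converse.

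On the defender's side, robust generalization has been studied through lower bounds \cite{schmidt} and Rademacher complexity \cite{yin}. VC classes are robustly learnable \cite{mhs}, and recent papers attain the classical sample complexity \cite{montasser,hanneke}. Benign overfitting can make a model vulnerable \cite{sanyal,hao}. Unlike these works, we take the generalization behavior as given and ask what it provides to the attacker.

Our proofs use several existing ideas. Passing from the values of convex functions to their subgradients is a known difficulty in stochastic optimization \cite{davis,tian}. Our random substitutes are inspired by follow-the-perturbed-leader \cite{kalai} and random playouts \cite{rakhlin}. The lower bound is built from decision lists \cite{rivest}. Theorem~\ref{thm:indep} re-solves an empirical problem with the new point included, a device from online packing \cite{kesselheim}.

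\section{Preliminaries: Attacks, Ensembles and Robust Losses}
Labeled points $(x,y)$ come from a domain $\mathcal{Z}\subseteq\R^d\times\mathcal{Y}$. The adversary may replace $x$ by any point $u$ of a set $\U(x)$, typically a norm ball of radius $\epsilon$. Given a target class $\F$ and a loss $\ell$, we write $\ell_f(u,y)=\ell(f(u),y)$. We identify a sample with its empirical distribution. As usual, we assume that the maxima and selections below are measurable. This is automatic when $\mathcal{Z}$ is countable, as it is in our lower bounds.

An \emph{ensemble} is a finite combination of the losses of classifiers in $\F$:
\[
\G=\Bigl\{\sum_j c_j\ell_{f_j}:\ f_j\in\F,\ \sum_j|c_j|\le1\Bigr\},\qquad
\G_+=\Bigl\{\sum_j c_j\ell_{f_j}:\ f_j\in\F,\ c_j\ge0,\ \sum_jc_j=1\Bigr\}.
\]
The \emph{robust loss} of an ensemble $g$, or of any multiple of one, under a distribution $P$ is
\[
\Phi_P(g)=\E_{(X,Y)\sim P}\Bigl[\max_{u\in\U(X)}g(u,Y)\Bigr].
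\]
Adversarial training of an ensemble on a sample $S$ minimizes $\Phi_S$ over $\G_+$. A \emph{white-box attack} on $g$ is any map $\delta_g$ that sends each $(x,y)$ to a maximizer of $g(\cdot,y)$ on $\U(x)$.

\begin{mydef}
The uniform robust generalization gap between distributions $P$ and $Q$ is
\[
\gamma(P,Q):=\sup_{g\in\G}\bigl|\Phi_P(g)-\Phi_Q(g)\bigr|.
\]
\end{mydef}

Negative coefficients add nothing in the usual binary setting. If $\F=-\F$ and $\ell(-t,y)=1-\ell(t,y)$, as for the zero-one and sigmoid losses, then $-\ell_f=\ell_{-f}-1$. Every nonzero $g\in\G$ is then a positive multiple of a member of $\G_+$ plus a constant, so $\gamma$ equals the gap over $\G_+$. Similarly, for the $C$-class zero-one loss and a class closed under cyclic relabeling, $\gamma$ is at most $C-1$ times the gap over $\G_+$, since the losses of the $C$ relabelings of $f$ sum to $C-1$.

\section{Transferability in the Max-Min Game}
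Following \cite{bose,meunier}, an \emph{attack scheme} $\delta$ assigns to each $(x,y)$ a probability distribution on $\U(x)$. Its loss on a target $f$, its transferability score, and the optimal score are
\[
R_P(f,\delta)=\E_{(X,Y)\sim P}\,\E_{u\sim\delta(X,Y)}\bigl[\ell_f(u,Y)\bigr],\qquad
\Lt_P(\delta)=\inf_{f\in\F}R_P(f,\delta),\qquad
V(P)=\sup_\delta\Lt_P(\delta).
\]
An infimum is at most an average, and therefore
\begin{equation}\label{eq:weak}
V(P)\le\Phi_P(g)\qquad\text{for every }g\in\G_+.
\end{equation}
An \emph{attack algorithm} is a possibly randomized map from a sample $S\sim P^n$ to an attack scheme $\delta_S$. It knows $\F$, $\ell$ and $\U$, but not $P$.

\begin{mydef}
The transferability deficit of an attack scheme $\delta$ under $P$ is $V(P)-\Lt_P(\delta)$.
\end{mydef}

The quantity bounded in \cite{wang} is $\Lt_S(\delta)-\Lt_P(\delta)$. That quantity can be small for an ineffective attack, whereas a small deficit means that no attack transfers substantially better.

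It is not evident that $\gamma$ controls either quantity. The function $\Phi_P$ is convex, and $R_P(f,\delta_g)$ is a subgradient of $\Phi_P$ at $g$, evaluated in the direction $\ell_f$. A small gap says that $\Phi_S$ and $\Phi_P$ have close \emph{values}. Transferability requires control of their \emph{slopes}, in the directions of all targets at once.

\section{A Capacity-Free Transferability Bound for Adversarial Example Games}
We use two assumptions. Each concerns one perturbation set at a time, so neither limits the number of data points that $\F$ can shatter. The proofs of all results appear in the Appendix.

\begin{assumption}\label{as:reg}
The loss takes values in $[0,1]$. For every $(x,y)\in\mathcal{Z}$, the set $\U(x)$ is nonempty and compact, and the functions $\ell_f(\cdot,y)$, $f\in\F$, are equicontinuous on it.
\end{assumption}

\begin{assumption}\label{as:kappa}
There is $\kappa>0$ such that, for all $(x,y)\in\mathcal{Z}$, $T\ge1$ and $f_1,\dots,f_T\in\F$,
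\[
\E_\sigma\Bigl[\max_{u\in\U(x)}\sum_{j=1}^T\sigma_j\ell_{f_j}(u,y)\Bigr]\le\kappa\sqrt T,
\]
where $\sigma_1,\dots,\sigma_T$ are independent uniform signs.
\end{assumption}

\begin{prop}\label{prop:kappa}
For a loss with values in $[0,1]$, both assumptions hold in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item Every $\U(x)$ is a nonempty set of at most $K$ points, $K\ge2$, and $\F$ is arbitrary. Here $\kappa=\sqrt{(\ln K)/2}$.
\item Every $\U(x)$ is an $\epsilon$-ball of a norm on $\R^d$, and every $\ell_f(\cdot,y)$ is $L$-Lipschitz in that norm. Here $\kappa=C_0L\epsilon\sqrt d$ for a universal constant $C_0$.
\item Every $\U(x)$ is a Euclidean $\epsilon$-ball, and $\F$ consists of networks $f(u)=W_r\phi(\cdots W_1\phi(W_0u))$ of any width and depth with $\|W_0\|_F\prod_{i\ge1}\|W_i\|_2\le B$. The activations and the loss are $1$-Lipschitz. Here $\kappa=\sqrt2\,\epsilon B$.
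\end{enumerate}
\end{prop}

For a distribution $\rho$ on ensembles, let $\delta_\rho$ be the attack that draws a substitute $g\sim\rho$ and applies a white-box attack $\delta_g$.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{as:reg} and \ref{as:kappa} hold. For every finite sample $S$ and every integer $T\ge1$, there is a finitely supported distribution $\rho=\rho(S,T)$ on ensembles of at most $2T$ classifiers such that, for every distribution $P$ and every choice of the white-box attacks,
\begin{equation}\label{eq:main}
V(P)-\Lt_P(\delta_\rho)\le\frac{3\kappa}{\sqrt T}+(4T+1)\,\gamma(P,S).
\end{equation}
The same bound holds for $\Lt_S(\delta_\rho)-\Lt_P(\delta_\rho)$. Furthermore, let $\bar\gamma>0$ and $T=\lceil(\kappa/\bar\gamma)^{2/3}\rceil$. If $\gamma(P,S)\le\bar\gamma$, then
\begin{equation}\label{eq:cube}
V(P)-\Lt_P(\delta_\rho)\le12\,(\kappa^2\bar\gamma)^{1/3}.
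\end{equation}
If $S$ is random and $\E[\gamma(P,S)]\le\bar\gamma$, then \eqref{eq:cube} holds in expectation.
\end{theorem}

The above theorem is deterministic. It applies whatever the reason for the small gap, and even when $S$ comes from a distribution other than $P$. For $L\epsilon=\mathcal{O}(1)$, or for the zero-one loss on inputs with a fixed number of bits per coordinate, the deficit is $\mathcal{O}((d\bar\gamma)^{1/3})$. For norm-bounded networks, including ReLU networks, it is $\mathcal{O}((\epsilon^2B^2\bar\gamma)^{1/3})$.

The attacker does not need to know the gap in advance. Suppose that $S\sim P^n$ is split into equal halves $S'$ and $S''$. With probability at least $1-\omega$, the hypothesis of \eqref{eq:cube} holds for the observable quantity
\begin{equation}\label{eq:observable}
\bar\gamma=\gamma(S',S'')+3\sqrt{\frac{\ln(1/\omega)}{2n}}.
\end{equation}

\section{Limits of Transferability through Generalization}
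In this section, we first show that the factor $\kappa^2$ and the cube root in Theorem~\ref{thm:upper} are necessary. We then show that both disappear when the target cannot depend on the attacker's data.

\subsection{Transferability and Generalization against the Most Resistant Target}
Consider binary classifiers $f:\R^d\to[-1,1]$ with the loss $\ell(t,y)=(1-yt)/2$. This is the probability of error when the label $+1$ is predicted with probability $(1+t)/2$.

\begin{theorem}\label{thm:lower}
Let $\U(x)$ be the $\epsilon$-ball of any norm on $\R^d$. Let $0<a\le1/2$, and let $k,n\ge1$ be integers with $(129kn)^{k+1}\le2^d$. There are a finite domain $\mathcal{Z}$ and a finite class $\F=-\F$ with $(8a/\epsilon)$-Lipschitz losses such that:
\begin{enumerate}[label=(\alph*)]
\item Assumptions \ref{as:reg} and \ref{as:kappa} hold with $\kappa^2=2a^2(k+1)\ln(129kn)$.
\item For every distribution $P$ on $\mathcal{Z}$ and every sample size $m\ge k^3$, we have $\E_{S\sim P^m}[\gamma(P,S)]\le 6a/k$.
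\item For every attack algorithm, there is a distribution $P$ on $\mathcal{Z}$ with $V(P)=1/2$ and
\[
\E_{S\sim P^n}\bigl[V(P)-\Lt_P(\delta_S)\bigr]\ge a/2.
\]
\end{enumerate}
\end{theorem}

Part (c) covers all algorithms, whether or not they use substitutes. The theorem has three consequences.

\emph{The cube-root bound is optimal up to a logarithm.} Take $k\ge2$, $n=k^3$ and $\bar\gamma=6a/k$. Then $\kappa^2\bar\gamma\le18a^3\ln(129k^4)$ and $\kappa/\bar\gamma=\Theta(k^{3/2}\sqrt{\log k})$. Every algorithm therefore has worst-case expected deficit
\[
\Omega\biggl(\Bigl(\frac{\kappa^2\bar\gamma}{\log(\kappa/\bar\gamma)}\Bigr)^{1/3}\biggr).
\]
Here $k$ sets the ratio of $\kappa$ to $\bar\gamma$, and $a$ independently sets their scale.

\emph{The critical gap is about $1/d$.} Take also $a=1/2$ and $d=\lceil(k+1)\log_2(129k^4)\rceil$. Then $L\epsilon=4$ and the expected gap is $\mathcal{O}((\log d)/d)$, yet the deficit is at least $1/4$. With the same Lipschitz constant, Theorem~\ref{thm:upper} shows that a gap of $o(1/d)$ makes the deficit vanish.

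\emph{Attacking can be exponentially harder than generalizing.} Fix $k$ and $a=1/2$, and let $d$ grow. Then $k^3$ samples bring the expected uniform gap down to $3/k$ for every distribution. In contrast, $\lfloor 2^{d/(k+1)}/(129k)\rfloor$ samples do not bring the attacker's deficit below $1/4$. On the hard distributions, the substitute $(\ell_f+\ell_{-f})/2$ even has zero gap and optimal robust loss. Thus the generalization of one good substitute cannot replace the uniform gap in Theorem~\ref{thm:upper}.

\subsection{Transferability and Generalization against Independent Targets}
The score $\Lt_P(\delta_S)$ selects the target after the attack has been learned. In the experiments of \cite{wang}, the target is trained on separate data. This corresponds to the weaker score $\inf_f\E_S[R_P(f,\delta_S)]$, which bounds from below the expected loss of every random target in $\F$ that is independent of the attacker.

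Let a training algorithm map a sample $Z\sim P^{n+1}$ to a substitute $\hat g_Z\in\G_+$. Its generalization gap and optimization error are
\[
\Gamma=\E\bigl[\Phi_P(\hat g_Z)-\Phi_Z(\hat g_Z)\bigr],\qquad
\alpha=\E\Bigl[\Phi_Z(\hat g_Z)-\inf_{g\in\G_+}\Phi_Z(g)\Bigr].
\]

\begin{theorem}\label{thm:indep}
\begin{enumerate}[label=(\alph*)]
\item Under Assumption \ref{as:reg}, there is an attack algorithm such that, for every $P$ and every training algorithm,
\[
\inf_{f\in\F}\E_{S\sim P^n}\bigl[R_P(f,\delta_S)\bigr]\ge V(P)-\Gamma-\alpha.
\]
\item For every $n$ and $\eta>0$, there are a finite game with the zero-one loss, a family of distributions and a training algorithm with the following properties. For every $P$ in the family, $\hat g_Z$ has zero clean error, $\E[\Phi_Z(\hat g_Z)]\le\eta$, and $\Phi_P(\hat g_Z)=V(P)=1/2$. Yet every attack algorithm has $\inf_f\E_{S\sim P^n}[R_P(f,\delta_S)]\le\eta$ for some $P$ in the family.
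\end{enumerate}
\end{theorem}

In part (b) we have $\Gamma+\alpha\le1/2$, so the coefficient in part (a) is optimal. The substitute in part (b) overfits benignly: it nearly interpolates the perturbed training data, and by \eqref{eq:weak} its robust test loss is the best possible. Nevertheless, no attack algorithm can guarantee any appreciable transfer. Benign overfitting alone therefore implies nothing about transferability.

\section{Conclusion}
We have quantified the hypothesis of Wang and Farnia that generalization leads to transferability. In the max-min game, a uniform robust gap $\gamma$ permits a deficit of order $(\kappa^2\gamma)^{1/3}$, and no algorithm does better up to a logarithm. Against independent targets, the gap of one substitute ensemble bounds the loss in transferability with coefficient one.

These results are statistical and worst-case. The distribution $\rho$ solves a finite but very large matrix game, and we do not give an efficient algorithm for computing it. Our lower bound matches the upper bound as a function of $\kappa$ and $\gamma$. It does not determine the exponent of $\gamma$ when $d$, $L$ and $\epsilon$ are all held fixed. Both questions are natural directions for future work.

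\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:kappa}}
Assumption \ref{as:reg} is immediate in all three cases. Fix $(x,y)$ and $f_1,\dots,f_T$, and put $\xi(u)=\sum_j\sigma_j\ell_{f_j}(u,y)$.

(a) The finite maximal inequality \cite{blm} states that every finite set $\mathcal{W}\subset\R^T$ satisfies
\begin{equation}\label{eq:massart}
\E\max_{w\in\mathcal{W}}\langle\sigma,w\rangle\le\max_{w\in\mathcal{W}}\|w\|_2\,\sqrt{2\ln|\mathcal{W}|}.
\end{equation}
Subtracting $1/2$ from each loss leaves $\E\max_u\xi(u)$ unchanged and gives at most $K$ vectors of norm at most $\sqrt T/2$.

(b) By Hoeffding's lemma, the centered process $\xi$ has sub-Gaussian increments for the metric $L\sqrt T\|u-u'\|$. For $t\le\epsilon$, the ball is covered by $(3\epsilon/t)^d$ balls of radius $t$. Dudley's entropy bound \cite{blm} gives
\[
\E\max_u\xi(u)\le CL\sqrt T\int_0^\epsilon\sqrt{d\ln(3\epsilon/t)}\,dt= C_0L\epsilon\sqrt{dT}.
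\]

(c) The vector contraction inequality \cite{maurer} states the following. If real functions $\psi_j$ and vector functions $\chi_j$ on a countable set satisfy $|\psi_j(s)-\psi_j(s')|\le\|\chi_j(s)-\chi_j(s')\|_2$, then
\[
\E\sup_s\sum_j\sigma_j\psi_j(s)\le\sqrt2\,\E\sup_s\sum_j\langle\tau_j,\chi_j(s)\rangle,
\]
where the $\tau_j$ are independent vectors of independent uniform signs. Let $A_j$ be the first weight matrix of $f_j$, multiplied by the product of the spectral norms of its other matrices. Apply the inequality on a countable dense subset of $\{\|s\|_2\le\epsilon\}$, with $\psi_j(s)=\ell_{f_j}(x+s,y)$ and $\chi_j(s)=A_js$. This gives
\[
\E\max_u\xi(u)\le\sqrt2\,\epsilon\,\E\Bigl\|\sum_jA_j^\top\tau_j\Bigr\|_2\le\sqrt2\,\epsilon\Bigl(\sum_j\|A_j\|_F^2\Bigr)^{1/2}\le\sqrt2\,\epsilon B\sqrt T,
\]
which completes the proof.

\subsection{Proof of Theorem \ref{thm:upper}}
Fix $S$ and $T$. Define
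\[
v=\inf_{f_1,\dots,f_T\in\F}\Phi_S\Bigl(\frac1T\sum_{j=1}^T\ell_{f_j}\Bigr),\qquad
\mathcal{H}=\Bigl\{\sum_{j=1}^T\ell_{f'_j}-\sum_{j=1}^t\ell_{f_j}:\ 0\le t<T,\ f_j,f'_j\in\F\Bigr\}.
\]
For $h\in\mathcal{H}$ and $f\in\F$, let
\[
M(h,f)=\Phi_S(h)-\Phi_S(h-\ell_f)\in[0,1].
\]
We first prove three lemmas. The first bounds the loss of a target from below by a difference of two robust training losses.

\begin{lemma}\label{lem:diff}
For all $h\in\mathcal{H}$, $f\in\F$ and $P$, and every white-box attack $\delta_h$,
\[
R_P(f,\delta_h)\ge M(h,f)-4T\gamma(P,S).
\]
\end{lemma}
\begin{proof}
If $u^*$ maximizes $h(\cdot,y)$ on $\U(x)$, then
\[
\ell_f(u^*,y)=h(u^*,y)-(h-\ell_f)(u^*,y)\ge\max_{u\in\U(x)}h(u,y)-\max_{u\in\U(x)}(h-\ell_f)(u,y).
\]
Taking expectations gives $R_P(f,\delta_h)\ge\Phi_P(h)-\Phi_P(h-\ell_f)$. Both $h/(2T)$ and $(h-\ell_f)/(2T)$ belong to $\G$, and robust losses are positively homogeneous. Hence replacing $P$ by $S$ changes each of the two terms by at most $2T\gamma(P,S)$.
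\end{proof}

The second lemma finds a good substitute for any given mixture of targets. It starts from an ensemble drawn from the mixture and subtracts independent members one at a time, until only centered noise remains.

\begin{lemma}\label{lem:walk}
For every finitely supported distribution $\pi$ on $\F$, there is $h\in\mathcal{H}$ with
\[
\E_{f\sim\pi}[M(h,f)]\ge v-2\kappa/\sqrt T.
\]
\end{lemma}
\begin{proof}
Draw $f_1,f'_1,\dots,f_T,f'_T$ independently from $\pi$, and put
\[
h_t=\sum_{j=1}^T\ell_{f'_j}-\sum_{j=1}^t\ell_{f_j},\qquad 0\le t\le T.
\]
For $t<T$ we have $h_t\in\mathcal{H}$ and $h_{t+1}=h_t-\ell_{f_{t+1}}$, where $f_{t+1}$ is independent of $h_t$. Therefore,
\begin{equation}\label{eq:telescope}
\sum_{t=0}^{T-1}\E\,\E_{f\sim\pi}[M(h_t,f)]=\sum_{t=0}^{T-1}\E\bigl[\Phi_S(h_t)-\Phi_S(h_{t+1})\bigr]=\E[\Phi_S(h_0)]-\E[\Phi_S(h_T)].
\end{equation}
The definition of $v$ gives $\Phi_S(h_0)\ge Tv$. Swapping $f_j$ with $f'_j$ preserves the joint law, so $h_T$ has the law of $\sum_j\sigma_j(\ell_{f'_j}-\ell_{f_j})$. For every $(x,y)$, Assumption~\ref{as:kappa} then gives
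\[
\E\max_uh_T(u,y)\le\E\max_u\sum_j\sigma_j\ell_{f'_j}(u,y)+\E\max_u\sum_j(-\sigma_j)\ell_{f_j}(u,y)\le2\kappa\sqrt T.
\]
Thus \eqref{eq:telescope} is at least $Tv-2\kappa\sqrt T$. Some realization of some $h_t$ with $t<T$ has the required property.
\end{proof}

\begin{lemma}\label{lem:minimax}
There is a finitely supported distribution $\rho$ on $\mathcal{H}$ such that $\E_{h\sim\rho}[M(h,f)]\ge v-3\kappa/\sqrt T$ for every $f\in\F$.
\end{lemma}
\begin{proof}
Let $\eta=\kappa/(2\sqrt T)$. By Assumption~\ref{as:reg} and the Arzel\`a--Ascoli theorem, there is a finite $\F_0\subseteq\F$ such that every $f\in\F$ has an $f_0\in\F_0$ with $|\ell_f(u,y)-\ell_{f_0}(u,y)|\le\eta$ for all $(x,y)\in S$ and $u\in\U(x)$. Then $|M(h,f)-M(h,f_0)|\le\eta$ for every $h$.

The vectors $(M(h,f))_{f\in\F_0}$, $h\in\mathcal{H}$, lie in a finite-dimensional cube. Choose a finite $\mathcal{H}_0\subseteq\mathcal{H}$ whose vectors approximate all of them within $\eta$ in every coordinate. By Lemma~\ref{lem:walk} and von Neumann's minimax theorem,
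\[
\max_{\rho\text{ on }\mathcal{H}_0}\ \min_{f\in\F_0}\E_{h\sim\rho}[M(h,f)]=\min_{\pi\text{ on }\F_0}\ \max_{h\in\mathcal{H}_0}\E_{f\sim\pi}[M(h,f)]\ge v-\frac{2\kappa}{\sqrt T}-\eta.
\]
Passing from $\F_0$ to $\F$ costs another $\eta$.
\end{proof}

To prove the theorem, take $\rho$ from Lemma~\ref{lem:minimax}. It does not depend on $P$. We identify each $h$ with the ensemble $h/(2T)\in\G$, which has the same white-box attacks. Averaging Lemma~\ref{lem:diff} over $h\sim\rho$ and taking the infimum over $f$ gives
\[
\Lt_P(\delta_\rho)\ge v-\frac{3\kappa}{\sqrt T}-4T\gamma(P,S).
\]
Applying \eqref{eq:weak} to the ensembles that define $v$ gives $V(P)\le v+\gamma(P,S)$ and $\Lt_S(\delta_\rho)\le V(S)\le v$. This proves \eqref{eq:main} and the bound on $\Lt_S(\delta_\rho)-\Lt_P(\delta_\rho)$.

Now let $T=\lceil(\kappa/\bar\gamma)^{2/3}\rceil$. If $\bar\gamma\le\kappa$, the right side of \eqref{eq:main} is at most
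\[
7(\kappa^2\bar\gamma)^{1/3}+5\bar\gamma\le12(\kappa^2\bar\gamma)^{1/3}.
\]
Suppose instead that $\bar\gamma>\kappa$. Assumption~\ref{as:kappa} with one classifier shows that each $\ell_f(\cdot,y)$ varies by at most $2\kappa$ on $\U(x)$. Every attack therefore has deficit at most $2\kappa\le2(\kappa^2\bar\gamma)^{1/3}$. This proves \eqref{eq:cube}. The statement in expectation follows in the same way, because \eqref{eq:main} is affine in $\gamma(P,S)$. The theorem's proof is complete.

Finally, we justify \eqref{eq:observable}. The triangle and Jensen inequalities give
\[
\E[\gamma(P,S)]\le\E[\gamma(P,S')]\le\E[\gamma(S',S'')].
\]
Each $g\in\G$ takes values in an interval of length one, so changing one sample point changes $\gamma(P,S)-\gamma(S',S'')$ by at most $3/n$. By the bounded differences inequality \cite{blm}, this difference exceeds $t>0$ with probability at most $\exp(-2nt^2/9)$.

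\subsection{Proof of Theorem \ref{thm:lower}}
Let $N=64kn$. A \emph{list} is a possibly empty sequence $\lambda=((i_1,b_1),\dots,(i_r,b_r))$ with distinct indices $i_j\in[N]$ and signs $b_j\in\{\pm1\}$. For $A\subseteq[N]$, let $\lambda(A)=b_j$ for the smallest $j$ with $i_j\in A$, and let $\lambda(A)=0$ if there is no such $j$. Let $\Lambda_i$ be the set of lists of length at most $k+1$ that contain the entry $(i,-1)$.

In our construction, the targets correspond to sets $A$, and the perturbations of the $i$th data point correspond to lists in $\Lambda_i$. The following lemma shows that the forced entry $(i,-1)$ is almost invisible in robust losses.

\begin{lemma}\label{lem:lists}
Let $(\mu_A)_{A\subseteq[N]}$ be real numbers with $\sum_A|\mu_A|\le1$. Write $\langle\mu,\lambda\rangle=\sum_A\mu_A\lambda(A)$ and $\varphi(i)=\max_{\lambda\in\Lambda_i}\langle\mu,\lambda\rangle$. There are $w\in[0,1]$ and $E\subseteq[N]$ with $|E|\le k$ such that $|\varphi(i)-w|\le2/(k+1)$ for all $i\notin E$.
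\end{lemma}
\begin{proof}
Let $w$ and $w'$ be the maxima of $\langle\mu,\lambda\rangle$ over all lists of length at most $k$ and at most $k+1$, respectively. The empty list shows that $w\ge0$.

Consider a list of length $k+1$, and let $\mathcal{C}_j$ be the family of sets $A$ for which $j$ is the smallest position with $i_j\in A$. These $k+1$ families are disjoint, so some $j$ has $\sum_{A\in\mathcal{C}_j}|\mu_A|\le1/(k+1)$. Deleting entry $j$ changes $\lambda(A)$ only for $A\in\mathcal{C}_j$, and by at most $2$. Hence $w'\le w+2/(k+1)$.

Let $\lambda^*$ attain $w$, and let $E$ be its set of indices. For $i\notin E$, let $\lambda^\pm$ be $\lambda^*$ with $(i,\pm1)$ appended. Then $\lambda^+(A)+\lambda^-(A)=2\lambda^*(A)$ for every $A$, and $\lambda^-\in\Lambda_i$. Therefore,
\[
w'\ge\varphi(i)\ge\langle\mu,\lambda^-\rangle=2w-\langle\mu,\lambda^+\rangle\ge2w-w'.
\]
Thus $|\varphi(i)-w|\le w'-w\le2/(k+1)$.
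\end{proof}

\paragraph{The construction.}
Choose points $x_1,\dots,x_N$ at pairwise distances at least $3\epsilon$, with arbitrary labels $y_i\in\{\pm1\}$. Let $\mathcal{Z}=\{(x_i,y_i):i\in[N]\}$, which we identify with $[N]$.

Take a maximal subset of the unit ball with pairwise distances greater than $1/2$. The balls of radius $1/2$ around its points cover the unit ball, so by volume it has at least $2^d$ points. There are at most $(2N+1)^{k+1}\le(129kn)^{k+1}\le2^d$ lists of length at most $k+1$. We can therefore assign to these lists distinct points $v_\lambda$ of the subset.

For $u\in\U(x_i)$ and $\lambda\in\Lambda_i$, put
\[
\beta_\lambda(u)=\max\bigl\{0,\ 1-4\|(u-x_i)/\epsilon-v_\lambda\|\bigr\}.
\]
At most one of these numbers is nonzero. Let $p_u$ be the distribution on $\Lambda_i$ that puts mass $\beta_\lambda(u)$ on each $\lambda$ and adds the remaining mass to the one-entry list $\lambda_0=((i,-1))$. For $u=x_i+\epsilon v_\lambda$, it is the point mass at $\lambda$. For $A\subseteq[N]$, define
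\[
s_A(u)=\E_{\lambda\sim p_u}[\lambda(A)]=\lambda_0(A)+\sum_{\lambda\in\Lambda_i}\beta_\lambda(u)\bigl(\lambda(A)-\lambda_0(A)\bigr),\qquad f_A(u)=-2a\,y_i\,s_A(u).
\]
The functions $\beta_\lambda$ are $(4/\epsilon)$-Lipschitz and have disjoint supports. Restricting to line segments shows that $s_A$ is $(8/\epsilon)$-Lipschitz on each ball. Different balls are at least $\epsilon$ apart and $|s_A|\le1$, so $f_A$ is $(16a/\epsilon)$-Lipschitz on their union. By McShane's extension and clipping, $f_A$ extends to a map $\R^d\to[-1,1]$ with the same constant. Let $\F=\{\pm f_A:A\subseteq[N]\}$. The losses are $(8a/\epsilon)$-Lipschitz, and
\begin{equation}\label{eq:listloss}
\ell_{\pm f_A}(u,y_i)=\tfrac12\pm a\,\E_{\lambda\sim p_u}[\lambda(A)]\qquad\text{for }u\in\U(x_i).
\end{equation}
In particular, maximizing any linear combination of losses over $\U(x_i)$ is the same as maximizing over $\lambda\in\Lambda_i$.

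\paragraph{Part (a).}
Assumption~\ref{as:reg} holds because the losses are Lipschitz. After subtracting $1/2$ from each loss, the maximum in Assumption~\ref{as:kappa} ranges over at most $(129kn)^{k+1}$ vectors of norm at most $a\sqrt T$. The claim follows from \eqref{eq:massart}.

\paragraph{Part (b).}
Let $g\in\G$. By \eqref{eq:listloss}, its robust loss at the point $i$ is $c+a\varphi(i)$. Here $c$ does not depend on $i$, and $\varphi$ is as in Lemma~\ref{lem:lists} for some $\mu$ with $\sum_A|\mu_A|\le1$. Take $w$ and $E$ from the lemma, and note that $|\varphi(i)-w|\le2$ for every $i$. Viewing $P$ and $S$ as probability vectors,
\[
|\Phi_P(g)-\Phi_S(g)|=a\Bigl|\sum_i\bigl(P(i)-S(i)\bigr)\bigl(\varphi(i)-w\bigr)\Bigr|
\le\frac{2a}{k+1}\|P-S\|_1+2a\sqrt k\,\|P-S\|_2.
\]
The right side does not depend on $g$. We have $\|P-S\|_1\le2$ and $\E\|P-S\|_2^2=\sum_iP(i)(1-P(i))/m\le1/m$. Hence, for $m\ge k^3$,
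\[
\E[\gamma(P,S)]\le\frac{4a}{k+1}+2a\sqrt{\frac km}\le\frac{6a}{k}.
\]

\paragraph{Part (c).}
For $I\subseteq[N]$ with $|I|=8n$, let $P_I$ be uniform on $I$. We first show that $V(P_I)=1/2$. Given the point $i$, an attacker who knows $I$ draws $j$ uniformly from $I\setminus\{i\}$. It then plays each of the lists
\[
((i,-1),(j,+1))\qquad\text{and}\qquad((j,+1),(i,-1))
\]
with probability $1/2$. Since $(i,j)$ and $(j,i)$ have the same law, the second list has the law of $((i,+1),(j,-1))$, which is the first list with its signs reversed. Thus $\E[\lambda(A)]=0$ for every $A$, and every target has loss $1/2$. Conversely, \eqref{eq:weak} with $g=(\ell_f+\ell_{-f})/2$ gives $V(P_I)\le1/2$.

Now fix an attack algorithm. Draw $I$ uniformly, then $S\sim P_I^n$, and then a test point $i\sim P_I$. Let $D$ be the set of indices in $S$, and let $A=I\setminus D$. Draw $u\sim\delta_S(x_i,y_i)$ and $\lambda\sim p_u$. The target $f_A$ does not depend on the test point, so \eqref{eq:listloss} gives
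\begin{equation}\label{eq:hard}
\E[\Lt_{P_I}(\delta_S)]\le\E[R_{P_I}(f_A,\delta_S)]=\tfrac12+a\,\E[\lambda(A)].
\end{equation}
We have $\lambda(A)=-1$ whenever $i\notin D$ and none of the other indices of $\lambda$ lies in $A$. The probability that $i\in D$ is at most $n/(8n)=1/8$.

Conditionally on $S$, $i$ and $\lambda$, the set $I$ is uniform among the sets of size $8n$ that contain $D\cup\{i\}$. Indices in $D$ never belong to $A$. With $r=|D\cup\{i\}|$, any index outside $D\cup\{i\}$ belongs to $A$ with conditional probability
\[
\frac{8n-r}{N-r}\le\frac{8n}{N}=\frac1{8k}.
\]
The list has at most $k$ indices other than $i$, so one of them lies in $A$ with probability at most $1/8$.

Consequently $\lambda(A)=-1$ with probability at least $3/4$, and $\E[\lambda(A)]\le-1/2$. By \eqref{eq:hard}, the expected deficit averaged over $I$ is at least $a/2$. Some fixed $I$ attains this bound, which completes the proof.

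\subsection{Proof of Theorem \ref{thm:indep}}
\paragraph{Part (a).}
Fix an ordered sample $Z=((x_i,y_i))_{i=1}^{n+1}$. For $g\in\G_+$ and probability measures $q_i$ on $\U(x_i)$, consider the payoff $\frac1{n+1}\sum_i\E_{u\sim q_i}[g(u,y_i)]$. By Assumption~\ref{as:reg}, the tuples $q=(q_i)$ form a weakly compact convex set, and the payoff is continuous and affine in each argument. Sion's minimax theorem \cite{sion} allows us to exchange the maximum over $q$ with the infimum over $g$. Hence there is $q(Z)$ with
\begin{equation}\label{eq:empirical}
\frac1{n+1}\sum_{i=1}^{n+1}\E_{u\sim q_i(Z)}[\ell_f(u,y_i)]\ge\inf_{g\in\G_+}\Phi_Z(g)\qquad\text{for every }f\in\F.
\end{equation}
Given $S$ and a test point, the attack inserts the test point into $S$ at a uniformly random position $J$. It calls the resulting sample $Z$ and outputs $u\sim q_J(Z)$.

If $S\sim P^n$ and the test point is drawn independently from $P$, then $Z\sim P^{n+1}$ and $J$ is independent of $Z$. For fixed $f$, the expectation of the left side of \eqref{eq:empirical} is therefore $\E[R_P(f,\delta_S)]$. Using \eqref{eq:weak},
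\[
\E[R_P(f,\delta_S)]\ge\E\Bigl[\inf_{g\in\G_+}\Phi_Z(g)\Bigr]=\E[\Phi_P(\hat g_Z)]-\Gamma-\alpha\ge V(P)-\Gamma-\alpha.
\]

\paragraph{Part (b).}
Take an integer $N\ge(n+1)^2/\eta$. The data points are the standard basis vectors $e_{c,y,i}$ of $\R^{2N^2}$, where $c,i\in[N]$ and $y\in\{\pm1\}$ is the label. We call $c$ the cell of the point. The input space consists of these points and the midpoints
\[
m_{c,i,j}=(e_{c,+,i}+e_{c,-,j})/2.
\]
Let $\U(x)$ be the set of inputs within Euclidean distance $1/\sqrt2$ of the data point $x$. It consists of $x$ and the $N$ midpoints that have $x$ as an endpoint. Let $\F$ contain all binary classifiers on the input space.

For $\theta=(i_c,j_c)_{c\in[N]}$, let $P_\theta$ be uniform on the $2N$ points $e_{c,+,i_c}$ and $e_{c,-,j_c}$. Sending both points of each cell to their common midpoint forces loss $1/2$ on every classifier, so $V(P_\theta)\ge1/2$.

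Given $Z$, define two classifiers $h_+$ and $h_-$ as follows. Both label every data point correctly. At a midpoint with an endpoint in $Z$, both predict the label of the first such endpoint in $Z$. At all other midpoints, $h_\pm$ predicts $\pm1$. Let $\hat g_Z=(\ell_{h_+}+\ell_{h_-})/2$.

This substitute has zero clean error. Its robust training loss is zero unless two points of $Z$ share a cell, which has probability at most $(n+1)^2/N\le\eta$. In a cell that $Z$ misses, both support points have robust loss $1/2$. In any other cell, the support point that appears first in $Z$ has robust loss $0$, and the other has robust loss $1$. Hence $\Phi_{P_\theta}(\hat g_Z)=1/2$, and \eqref{eq:weak} gives $V(P_\theta)=1/2$.

Finally, let $f_\theta$ label every data point correctly, and let it label $m_{c,i,j}$ with $+1$ exactly when $i=i_c$. An attack fools $f_\theta$ only by moving a negative point $e_{c,-,j_c}$ to $m_{c,i_c,j_c}$. Draw $\theta$ uniformly. With probability at least $1-n/N$, the sample $S$ misses the cell $c$ of the test point. On this event, $i_c$ is uniform on $[N]$ given $S$ and a negative test point. Therefore,
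\[
\E_\theta\,\E_{S\sim P_\theta^n}\bigl[R_{P_\theta}(f_\theta,\delta_S)\bigr]\le\frac nN+\frac1N\le\eta.
\]
Some fixed $\theta$ satisfies the same bound, and $f_\theta$ does not depend on $S$. The proof is complete.

\end{document}
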